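# The Worst-Case Strength of Three-partition Flow Cover Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Atamtürk, Gómez and Küçükyavuz introduced three-partition flow cover inequalities for the constant capacity fixed-charge network flow problem, and observed that these do not describe the three-partition polytope. We study how much is left to gain on networks with $n$ nodes and nonnegative costs. Once their minimal cover condition is deleted, the inequalities give, together with flow covers, at least $3/4$ of the lower bound obtainable from all valid inequalities for all three-partitions. This constant is best possible. If the cover condition is kept, a factor $\Omega(\sqrt n)$ can be lost. Finally, for every fixed $k\ge2$, the largest factor by which $(k+1)$-partition inequalities can improve on all $k$-partition inequalities is $\Theta(n)$. For $k=2$ this order is attained by the original three-partition flow cover inequalities.

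**Keywords:** integer programming, fixed-charge network flow, three-partition, closures, relative strength.

## 1 Introduction

Cutting plane methods for network problems often shrink the network to a few nodes and use valid inequalities of the smaller model. We consider this approach for the *constant capacity fixed-charge network flow* problem. Given a digraph $G=(V,A)$ with $n$ nodes, demands $d$ with $d(V)=0$, and a capacity $c>0$, the problem is

$$
\begin{aligned}
z^*=\min\ & py+qx\\
\text{s.t. }& \sum_{a\text{ enters }v}y_a-\sum_{a\text{ leaves }v}y_a=d_v, && v\in V, &&(1)\\
&0\le y_a\le cx_a,\quad x_a\in\{0,1\}, && a\in A. &&(2)
\end{aligned}
$$

We assume throughout that it is feasible and that $p,q\ge0$.

Shrinking to two nodes leads to the flow cover inequalities [13]. Paths are exploited in [4, 14], and three-node relaxations of network design problems in [12]; see the survey [3]. Atamtürk et al. [2] derive *three-partition flow cover inequalities* for (1)–(2) and report computational gains over flow covers. They also exhibit a three-partition facet outside their family, and suggest partitions with more parts as an extension. In this paper we measure what these two directions can achieve.

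For a partition $\Pi$ of $V$, a *$\Pi$-flow* is a vector $y\in[0,c]^A$ that satisfies the sum of equations (1) over each part. Let $T_\Pi$ be the convex hull of the points satisfying (2) in which $y$ is a $\Pi$-flow. Let $P_1$ be the linear relaxation of (1)–(2), and define

$$P_k=P_1\cap\bigcap_{|\Pi|\le k}T_\Pi,\qquad z_k=\min\{py+qx:(x,y)\in P_k\}.$$

Let $z_C$ be the bound obtained by adding to $P_2$ the inequalities of [2] for all three-partitions. Let $z_F$ be the corresponding bound for their *cover-free* version (Definition 1). Then $z_2\le z_C\le z_F\le z_3\le z_4\le\dots\le z^*$. We prove the following.

| Ratio | Supremum over $n$-node networks | Where |
|---|---|---|
| $z_3/z_F$ | exactly $4/3$, for $n\ge7$ | Theorem 3 |
| $z_F/z_C$ | between $\Omega(\sqrt n)$ and $2n$ | Theorem 4, Proposition 4 |
| $z_C/z_2$ | $\Theta(n)$ | Theorem 5, Proposition 4 |
| $z_{k+1}/z_k$, fixed $k\ge2$ | $\Theta(n)$ | Theorem 5, Proposition 4 |

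Worst-case comparison of classes of inequalities goes back to Goemans [10]. The closest analogue of our results concerns the two-row corner relaxation. There, triangle cuts approximate the integer hull within a constant and split cuts do not [5, 6]. Those results scale the nonbasic variables of a single tableau relaxation, whereas we need one flow that is acceptable to all partitions at once. For capacitated network design, Carr et al. [7] bound the gap left by knapsack cover inequalities, and Chakrabarty et al. [8] show that it can be $\Omega(n)$. Our construction in Section 4.3 starts from the example of [8].

In Section 2 we put the inequalities of [2] in a symmetric form. In Section 3 we show that this form describes flow conservation modulo $c$, and we derive the constant $4/3$. Section 4 contains the examples with unbounded ratios, and Section 5 concludes. We write $v(S)=\sum_{i\in S}v_i$ and $t^+=\max\{t,0\}$, and $\{t\}$ denotes the fractional part of $t$. Our examples can be padded with isolated nodes to any larger size.

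## 2 Three-partition flow cover inequalities

Let $\Pi=(V_0,V_1,V_2)$, with indices modulo 3. Parts may be empty, so two-partitions are included. Let $d_i=d(V_i)$, let $N_{ij}$ be the set of arcs from $V_i$ to $V_j$, and put $f_{ij}(y)=y(N_{ij})-y(N_{ji})$. For $0\le\rho\le c$ let

$$\varphi_{ij}(\rho)=\sum_{a\in N_{ij}}\min\{y_a,\rho x_a\}-\sum_{a\in N_{ji}}\big(y_a-(c-\rho)x_a\big)^+ .$$

Following [2], label the parts so that $d_1,d_2\ge0$, after reversing all arcs and negating all demands if necessary. Put $d_{12}=d_1+d_2$, and suppose that $\lambda=c\lceil d_{12}/c\rceil-d_{12}$ and $\lambda_2=c\lceil d_2/c\rceil-d_2$ are positive. Let $\rho_2=c-\min\{\lambda,\lambda_2\}$, and let $\rho_1=c-\lambda$ (type 1) or $\rho_1=(\lambda_2-\lambda)^+$ (type 2). Consider

$$\varphi_{01}(\rho_1)+\varphi_{02}(\rho_2)+\varphi_{12}(\rho_2-\rho_1)\ \ge\ \rho_1\lceil d_{12}/c\rceil+(\rho_2-\rho_1)\lceil d_2/c\rceil. \tag{3}$$

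A *minimal cover* consists of sets $S_{01}\subseteq N_{01}$, $S_{02}\subseteq N_{02}$ and $S_{12}\subseteq N_{12}$ with

$$c|S_{01}|>d_1,\qquad |S_{01}|+|S_{02}|=\lceil d_{12}/c\rceil,\qquad |S_{02}|+|S_{12}|=\lceil d_2/c\rceil .$$

Up to flow conservation, the inequality of [2, (8) and (16)] is (3) with $\min\{y_a,\rho x_a\}$ replaced by $\rho x_a$ on the arcs of a minimal cover. It is therefore implied by (3).

**Definition 1.** The *cover-free inequalities* are the inequalities (3), imposed whether or not a minimal cover exists.

Until the end of Section 3.2, except in Example 1, we scale flows so that $c=1$. Let $\tau_\rho(x,y)=\min\{(1-\rho)y,\ \rho(x-y)\}$ and

$$W_{ij}(\rho)=\varphi_{ij}(\rho)-\rho f_{ij}(y)=\sum_{a\in N_{ij}}\tau_\rho(x_a,y_a)+\sum_{a\in N_{ji}}\tau_{1-\rho}(x_a,y_a).$$

On $P_1$ we have $W_{ij}(\rho)=W_{ji}(1-\rho)\ge0$ and $W_{ij}(0)=0$. Put $r_i=\{d_i\}$, $\kappa_i=r_i(1-r_i)$ and $\kappa=(\kappa_0+\kappa_1+\kappa_2)/2$. If $r_0+r_1+r_2=1$, then $\kappa=r_0r_1+r_1r_2+r_2r_0$. If the sum is 2, the same formula holds with $1-r_i$ in place of $r_i$. Consider

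$$W_{i-1,i}(r_i)+W_{i+1,i}(r_i)\ge\kappa_i,\qquad i=0,1,2, \tag{4}$$

$$\sum_{i}W_{i-1,i}(r_i)\ge\kappa,\qquad\quad \sum_{i}W_{i+1,i}(r_i)\ge\kappa. \tag{5}$$

Inequality (4) depends only on the cut around $V_i$. It is the mixed-integer rounding, or flow cut-set, form of the flow cover inequality [1, 3], and it is valid for $P_2$.

**Proposition 1.** *On $P_1$, every inequality (3) is one of (4)–(5). Conversely, each inequality (5) is of the form (3) or (4).*

*Proof.* Reversing all arcs and negating all demands leaves (4)–(5) unchanged. By flow conservation, (3) reads

$$W_{01}(\rho_1)+W_{02}(\rho_2)+W_{12}(\rho_2-\rho_1)\ge\rho_1\lambda+(\rho_2-\rho_1)\lambda_2,$$

where $\lambda=r_0$ and $\lambda_2=1-r_2$.

If $\lambda<\lambda_2$, then $\sum r_i=1$ and type 2 has $(\rho_1,\rho_2,\rho_2-\rho_1)=(r_1,1-r_0,r_2)$. This is the first inequality of (5). If $\lambda>\lambda_2$, then $\sum r_i=2$ and type 1 has parameters $(1-r_0,r_2,1-r_1)$. This is the second. In the remaining cases, type 1 is (4) for $i=0$ and type 2 is (4) for $i=2$.

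If all $r_i$ are positive, exchanging the labels 1 and 2 gives the other inequality of (5). If, say, $r_0=0$, then (5) is (4) for $i=1,2$. □

Thus $z_F$ is the bound given by $P_2$ and the inequalities (5). For a given partition these are separated in $O(|A|)$ time by evaluating the minima.

## 3 Three-partition analysis

### 3.1 Flows modulo the capacity

All random vectors below take finitely many values. A random vector $Y$ with entries in $[0,c]$ *represents* $(x,y)$ on a set of arcs if, for each of these arcs,

$$\mathbb E Y_a=y_a\qquad\text{and}\qquad \Pr(Y_a>0)\le x_a .$$

An arc may be opened without carrying flow. Hence a point of $P_1$ lies in $T_\Pi$ if and only if it is represented by a random $\Pi$-flow.

**Theorem 1.** *A point of $P_1$ satisfies (4)–(5) for $\Pi$ if and only if it is represented by a random vector that satisfies the three aggregated conservation equations modulo $c$.*

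Call $N_{i-1,i}\cup N_{i,i-1}$ *class $i$*. The arcs of $N_{i-1,i}$ are *forward* and the others are *backward*. Choose $b_0,b_1,b_2$ with $b_{i+1}-b_i=d_i$, and set

$$t_i(Y)=b_i+f_{i-1,i}(Y).$$

Aggregated conservation is then $t_0=t_1=t_2$. The elements of the three sets $b_i+\mathbb Z$ are called *breakpoints*. A vector on one class is *basic* if it has at most one fractional entry.

Let $g_\rho(t)=\tau_\rho(1,\{t\})$. This is a multiple of the Gomory mixed-integer function, so it is subadditive [11]. It also satisfies $g_\rho(-t)=g_{1-\rho}(t)$. We first treat a single class.

**Proposition 2.** *Let $(x,y)\in P_1$ and $i\ne j$.*

*(a) If $Y$ represents $(x,y)$ on $N_{ij}\cup N_{ji}$, then $\mathbb E\,g_\rho(f_{ij}(Y))\le W_{ij}(\rho)$ for all $\rho\in[0,1]$.*

*(b) Let $\mu$ be a distribution on $[0,1)$ with at most two nonzero support points, and suppose that $\mathbb E_\mu g_\rho\le W_{ij}(\rho)$ for each such point $\rho$. Then $(x,y)$ is represented on $N_{ij}\cup N_{ji}$ by a random basic vector $Y$ for which $\{f_{ij}(Y)\}$ has law $\mu$.*

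*Proof.* (a) We have $g_\rho(Y_a)=\tau_\rho(\mathbf 1[Y_a>0],Y_a)$, and $\tau_\rho$ is concave and nondecreasing in its first argument. Apply subadditivity and Jensen's inequality.

(b) Let $(\alpha_a,\beta_a)$ be $(y_a,x_a-y_a)$ on $N_{ij}$ and $(x_a-y_a,y_a)$ on $N_{ji}$. Arc $a$ contributes $\min\{(1-\rho)\alpha_a,\rho\beta_a\}$ to $W_{ij}(\rho)$. Suppose that the nonzero support points are $s<s'$, and let

$$Z_a=\{(\eta,\eta')\ge0:\ s\eta+s'\eta'\le\alpha_a,\ \ (1-s)\eta+(1-s')\eta'\le\beta_a\}.$$

The maxima of these two linear forms over $Z_a$ are $\min\{\alpha_a,\beta_as'/(1-s')\}$ and $\min\{\beta_a,\alpha_a(1-s)/s\}$. Each $Z_a$ is the origin or a two-dimensional polygon. In the plane, every edge normal of a Minkowski sum is an edge normal of a summand. Therefore

$$\sum_aZ_a=\Big\{(\eta,\eta')\ge0:\ s\eta+s'\eta'\le\frac{W_{ij}(s')}{1-s'},\ \ (1-s)\eta+(1-s')\eta'\le\frac{W_{ij}(s)}{s}\Big\}.$$

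The hypothesis says that $(\mu(s),\mu(s'))$ lies in this set. Write it as $\sum_a(\eta_a,\eta'_a)$ with $(\eta_a,\eta'_a)\in Z_a$. If $s$ is the only nonzero support point, take $\eta'_a=0$; the hypothesis then directly gives $\mu(s)=\sum_a\eta_a$ with $0\le\eta_a\le\min\{\alpha_a/s,\beta_a/(1-s)\}$. If there is no such point, take $\eta_a=\eta_a'=0$.

Now select at most one arc to be fractional. With probability $\eta_a$, select $a$ and give it flow $s$ if $a\in N_{ij}$, or $1-s$ if $a\in N_{ji}$. With probability $\eta'_a$, do the same with $s'$. Let $\psi_a$ be $y_a$ minus the expected flow assigned to $a$ in this way. The constraints on $(\eta_a,\eta_a')$ say that $\psi_a\ge0$ and $\eta_a+\eta'_a+\psi_a\le x_a\le1$. We may therefore give $a$ flow 1 on an event of probability $\psi_a$ on which it is not selected, and flow 0 in the remaining outcomes. □

*Proof of Theorem 1.* Let $h_i(t)=g_{r_i}(t-b_i)$. For all $t$,

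$$g_{r_i}(b_{i+1}-t)=\kappa_i-h_i(t),\qquad h_0(t)+h_1(t)+h_2(t)=\kappa. \tag{6}$$

The first identity follows from the definition of $g$. For the second, the functions are periodic and linear between breakpoints, so by cyclic symmetry it suffices to check $t=b_1$. There the sum is $0$, $\kappa_0+r_1r_2$ or $\kappa_0+(1-r_1)(1-r_2)$, according as $\sum r_i$ is 0, 1 or 2. In each case this equals $\kappa$.

Suppose that $Y$ represents $(x,y)$ and that the three values $t_i(Y)$ have a common residue $t$. Proposition 2(a) gives

$$W_{i-1,i}(r_i)\ge\mathbb Eh_i(t),\qquad W_{i+1,i}(r_i)\ge\kappa_i-\mathbb Eh_i(t),$$

and (4)–(5) follow from (6).

For the converse, we find a distribution $\mu$ on the residues of $b_0,b_1,b_2$ such that, for $t\sim\mu$ and each $i$, Proposition 2(b) applies to class $i$ and the law of $\{t-b_i\}$. This suffices. We draw $t$, draw the three classes conditionally on $t$, and give each arc inside a part flow 1 with probability $y_a$.

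Suppose first that all $r_i$ are positive, so that the three residues are distinct. In the plane of *signed* measures of total mass one on these residues, let $\Delta$ be the triangle of distributions. Let $H_i$ be the convex set given by

$$\mathbb E_\mu h_i\le W_{i-1,i}(r_i),\qquad \kappa_{i-1}-\mathbb E_\mu h_{i-1}\le W_{i,i-1}(r_{i-1}).$$

These are the two conditions of Proposition 2(b) for class $i$. By Helly's theorem, it is enough to show that any three of $\Delta,H_0,H_1,H_2$ intersect.

The map $\mu\mapsto(\mathbb E_\mu h_i)_i$ is an affine bijection onto the plane of vectors with sum $\kappa$. Indeed, among the three point masses only the one at $b_i$ has $i$th coordinate zero, so their images are the vertices of a triangle. The intervals

$$[\,\kappa_i-W_{i+1,i}(r_i),\ W_{i-1,i}(r_i)\,]$$

are nonempty by (4), and by (5) their product contains a vector with sum $\kappa$. Hence $H_0\cap H_1\cap H_2\neq\emptyset$.

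By (4) there is also a distribution on $\{b_i,b_{i+1}\}$ with $\kappa_i\mu(b_{i+1})\le W_{i-1,i}(r_i)$ and $\kappa_i\mu(b_i)\le W_{i+1,i}(r_i)$. Classes $i$ and $i+1$ realize it by Proposition 2(b). By Proposition 2(a), it lies in $\Delta\cap H_i\cap H_{i+1}$.

If exactly one $r_i$ vanishes, say $r_0$, put mass $\min\{1,W_{12}(r_2)/\kappa_2\}$ on $b_0\equiv b_1$ and the rest on $b_2$. Class 2 satisfies its condition by construction, and the other two classes do so by (4). If all $r_i$ vanish, take the point mass. □

Conservation modulo $c$ is weaker than conservation, as the next example shows.

**Example 1.** Example 2 of [2] has $c=10$, $d_1=2$, $d_2=4$ and arcs $(0,1),(1,2),(1,2),(0,2),(2,0)$. The vectors $(2,0,0,0,6)$ and $(10,8,0,6,0)$ conserve flow modulo 10, and their average conserves it exactly. Open the support of each vector and average the two points. The result satisfies (4)–(5), but it violates by 2 the additional facet displayed at the end of Section 3 of [2].

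### 3.2 Approximating the three-partition polytope

Our main result is that pairs like the one in Example 1 are the only obstruction, and that they are cheap to repair.

**Theorem 2.** *Let $(x,y)\in P_1$ satisfy (4)–(5) for $\Pi$, and let $\hat x_a=\min\{1,\frac43x_a\}$. Then $(\hat x,y)\in T_\Pi$. Moreover, $(x,y)\in T_\Pi$ if some $d_i$ is a multiple of $c$, or if no two parts are joined by arcs in both directions.*

Fix the distribution $\mu$ from the proof of Theorem 1. For each class $i$, consider the representations of $(x,y)$ by random basic vectors for which $t_i$ has law $\mu$ modulo 1. They form a nonempty polytope. Choose one that minimizes $\mathbb E\,t_i^2$. The proof rests on the following exchange argument.

**Proposition 3.** *Let $Y,Y'$ be outcomes of this representation with $t_i(Y)-t_i(Y')>1$. Then they agree except on one forward arc $a$ and one backward arc $a'$, where*

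$$(Y_a,Y_{a'})=(1-u,0),\qquad (Y'_a,Y'_{a'})=(0,1-v),\qquad u,v>0,\quad u+v<1.$$

*In particular, $t_i(Y)=b+1-u$ and $t_i(Y')=b-1+v$ for some $b\in b_i+\mathbb Z$.*

*Proof.* Let $Z_e=Y_e$ on forward arcs and $Z_e=1-Y_e$ on backward arcs. Define $Z'$ likewise, and put $\sigma=Z-Z'$. Then $\sum_e\sigma_e>1$.

Suppose that $0\le\theta_e\le\sigma_e^+$ for all $e$, that $\sum_e\theta_e=1$, and that every arc with $0<\theta_e<\sigma_e$ carries flow in both $Y$ and $Y'$. Replace equal small masses of $Z$ and $Z'$ by $Z-\theta$ and $Z'+\theta$. This preserves the mean and the residues, and it increases no probability of positive flow. It moves the two values of $t_i$ by $-1$ and $+1$, so it decreases $\mathbb E\,t_i^2$. Each new vector is a convex combination of basic vectors with the same value of $t_i$ that keep its integer entries. By minimality, no such $\theta$ exists.

In particular no $\sigma_e$ equals 1, so every arc with $\sigma_e>0$ is fractional in $Z$ or in $Z'$. Since $\sum_e\sigma_e>1$, there are exactly two such arcs. One of them, $a$, is fractional in $Z$ and has $Z'_a=0$. The other, $a'$, is fractional in $Z'$ and has $Z_{a'}=1$. The remaining entries of $\sigma$ lie in $\{0,-1\}$, and they vanish because $\sigma_a+\sigma_{a'}<2$.

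If $a$ were backward, it would carry flow in both outcomes, and we could take $\theta_{a'}=\sigma_{a'}$ and $\theta_a=1-\sigma_{a'}$. Symmetrically, $a'$ is not forward. This gives the stated form. □

*Proof of Theorem 2.* We first construct a common target for $t_0,t_1,t_2$. These three variables have the same mean $\bar t$, because $y$ is a flow. Extend the quantile function $F$ of $\mu$ to $\mathbb R$ by $F(s+1)=F(s)+1$. If $U$ is uniform on a unit interval, then $F(U)$ has law $\mu$ modulo 1, and its values differ by at most 1. Translating the interval translates the mean by the same amount. We thus obtain a random breakpoint $t$ with mean $\bar t$, law $\mu$ modulo 1, and values in $[\xi_0,\xi_0+1]$, where $\xi_0$ is its least value.

Couple the representation of class $i$ with $t$ so that $\delta_i=t_i-t$ is an integer and $\mathbb E|\delta_i|$ is minimum. Note that $\mathbb E\delta_i=0$. Consider any outcomes $(Y,t)$ and $(Y',t')$ with $\delta_i>0>\delta_i'$. Then

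$$t_i(Y)-t_i(Y')=(t-t')+(\delta_i-\delta_i')\ge1 .$$

Equality would force $t'=t+1$ and $\delta_i=-\delta_i'=1$, and exchanging $t$ and $t'$ would then improve the coupling. So Proposition 3 applies. The difference is therefore less than 2, which forces

$$\delta_i=1,\qquad\delta_i'=-1,\qquad t=b-u,\qquad t'=b+v .$$

Thus $t<b<t'$ are breakpoints with three distinct residues, and class $i$ has arcs in both directions. Under either additional hypothesis of the theorem this is impossible. Then all $\delta_i$ vanish, and drawing the classes conditionally on $t$ shows that $(x,y)\in T_\Pi$.

In the remaining case, the breakpoints in $[\xi_0,\xi_0+1]$ are $\xi_0<\xi_1<\xi_2<\xi_3=\xi_0+1$. Since $t'-t<1$, the triple $(t,b,t')$ is $(\xi_0,\xi_1,\xi_2)$ or $(\xi_1,\xi_2,\xi_3)$. Consequently:

- the class with $b_i\equiv\xi_1$ has $\delta_i\ne0$ only when $t\in\{\xi_0,\xi_2\}$;
- the class with $b_i\equiv\xi_2$ has $\delta_i\ne0$ only when $t\in\{\xi_1,\xi_3\}$;
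- the third class always has $\delta_i=0$.

Draw $t$, then the three classes conditionally on $t$, and the arcs inside parts as before. In each outcome at most one $\delta_i$ is nonzero, and $\Pr(\delta_i=1)=\Pr(\delta_i=-1)$. The resulting representation of $(x,y)$ is therefore a mixture of $\Pi$-flows and of uniform distributions on pairs $\{Y,Y'\}$. In each pair, one class is as in Proposition 3, and the other two classes $j$ have $t_j(Y)=b-u$ and $t_j(Y')=b+v$.

It remains to repair one pair. Let $\theta=u/(u+v)$. For $\gamma\in[0,1]$, consider the following distribution.

| Probability | Arcs other than $a,a'$ | Flow on $a$ | Flow on $a'$ | $t_0=t_1=t_2$ |
|---|---|---|---|---|
| $1/6$ | $Y$ | $0$ | $u$ | $b-u$ |
| $1/6$ | $Y'$ | $v$ | $0$ | $b+v$ |
| $1/6$ | $(1-\theta)Y+\theta Y'$ | $0$ | $0$ | $b$ |
| $(1+\theta)/6$ | $Y$ | $\gamma(1-u)$ | $u+\gamma(1-u)$ | $b-u$ |
| $(2-\theta)/6$ | $Y'$ | $v+\gamma(1-v)$ | $\gamma(1-v)$ | $b+v$ |

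Every row is a $\Pi$-flow, and on the arcs other than $a,a'$ the mean is $(Y+Y')/2$. The mean flow on $a$ is at most $v/2<(1-u)/2$ when $\gamma=0$, and at least $(1-u)/2$ when $\gamma=1$. Choose $\gamma$ so that it equals $(1-u)/2$. The mean difference between the flows on $a$ and $a'$ is $(v-u)/2$, so the mean flow on $a'$ is $(1-v)/2$. Hence the mean is $(Y+Y')/2$ on all arcs.

An arc that carries flow in neither $Y$ nor $Y'$ is never used. An arc that carries flow in exactly one of them was used with probability $1/2$. It is now used with probability at most $2/3$: the bound is $4/6$ for $a$ and $a'$, and $(3+\theta)/6$ or $(4-\theta)/6$ for any other arc. An arc that carries flow in both was already used with probability 1. Repairing every pair therefore gives a random $\Pi$-flow that represents $(\hat x,y)$. □

### 3.3 Strength of the cover-free inequalities

**Theorem 3.** *On every constant capacity network with nonnegative costs, $z_3\le\frac43z_F$. No smaller constant is valid, even for acyclic networks with seven nodes and $p=0$.*

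*Proof.* The point $(\hat x,y)$ of Theorem 2 does not depend on $\Pi$. If $(x,y)$ attains $z_F$, then $(\hat x,y)$ lies in $P_3$ and costs at most $\frac43z_F$.

For tightness, let $M\ge3$ and $c=M^2$. Nodes $s$ and $s'$ have supplies $M+1$ and $c-M$, and node $t$ has demand $c-1$. For $i=1,2$, node $v_i$ has demand $M+1$ and node $w_i$ has supply $M$. The arcs $(s,v_i)$, $(s',w_i)$ and $(w_i,t)$ have fixed cost 1, and the arcs $(w_i,v_i)$ are free.

Let $Y$ have the nonzero entries

$$Y_{w_1v_1}=M+1,\qquad Y_{w_1t}=c-1,\qquad Y_{sv_2}=M+1,\qquad Y_{s'w_2}=c-M,$$

and obtain $Y'$ by exchanging the indices 1 and 2. Both vectors satisfy (1) modulo $c$, and $y=(Y+Y')/2$ satisfies (1). Put $x=1/2$ on all arcs. By Theorem 1, $(x,y)$ satisfies (4)–(5) for every partition. It lies in $P_2$ by the last statement of Theorem 2, applied with an empty part. Hence $z_F\le3$.

Now consider the three-partition with singleton parts $\{v_i\}$ and $\{w_i\}$. Its flows satisfy $y_{sv_i}\le M+1$ and $y_{sv_i}+y_{s'w_i}=1+y_{w_it}$. We claim that

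$$x_{sv_i}+x_{s'w_i}+x_{w_it}\ \ge\ 1+\frac{y_{sv_i}-1}{M}+\frac{y_{s'w_i}-1}{c-1} \tag{7}$$

is valid for this partition. Both fractions are at most 1, and at least one of the two entering arcs is open. If a fraction is positive, then its arc and $(w_i,t)$ are both open. This proves (7).

Summing (7) over $i$ and using (1) at $s$ and $s'$ gives $z_3\ge4-\frac1M-\frac1{M-1}$. Let $M\to\infty$. □

## 4 Unbounded ratios

### 4.1 Preliminaries

We first bound all the ratios from above, by a threshold rounding argument in the spirit of [7].

**Proposition 4.** *With nonnegative costs, $z^*\le2nz_2$.*

*Proof.* Let $(x,y)$ attain $z_2$, and let $B=\{a:q_a>2z_2\}$. Then $x(B)\le1/2$. Define capacities $\bar c_a=0$ on $B$ and $\bar c_a=\min\{c,2y_a\}$ elsewhere.

For a two-partition $\Pi$, take a random $\Pi$-flow representing $(x,y)$ and condition on the event that $B$ carries no flow. This event has probability at least $1/2$, so the conditional mean is a $\Pi$-flow bounded by $\bar c$. Thus the demand of every node set is at most the $\bar c$-capacity entering it. By Gale's theorem [9], this condition gives a solution of (1) with $0\le y'\le\bar c$.

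Under the linear costs $p+q/c$, the flow $y'$ costs at most $2z_2$. Take a basic optimal flow for these costs in $G-B$, with capacities $c$. At most $n-1$ arcs have flow strictly between 0 and $c$, and opening each of them fully adds at most $2z_2$. □

The constructions below have $p=0$, and an arc is *free* if its fixed cost is zero. To show that a point lies in $T_\Pi$ we use two operations, both of which preserve the mean flow. A *$\Pi$-circulation* is a signed vector with zero net flow into each part. We identify arcs and paths with their incidence vectors.

*Concentrating.* Let $\zeta_\ell$ be $\Pi$-circulations with *levels* $L_\ell>0$ such that $\sum_\ell1/L_\ell\le1$. Put $y'=y-\sum_\ell\zeta_\ell$. Take $y'+L_\ell\zeta_\ell$ with probability $1/L_\ell$, and take $y'$ with the remaining probability. This is a random $\Pi$-flow provided that all these vectors lie in $[0,c]^A$.

*Pooling.* Suppose that $g\le c$ arcs have the same tail, have their heads in the same part, and each carry one unit in every outcome. Put all $g$ units on one of them, chosen uniformly. Each is then used with probability $1/g$.

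### 4.2 The cover condition

Theorem 3 fails, for every constant, if the cover condition is kept.

**Theorem 4.** *For every integer $M\ge6$ there is an acyclic constant capacity network with $16M^2+3$ nodes and nonnegative costs for which $z_F\ge\frac M{26}z_C>0$.*

*Proof.* Let $m=8M^2$ and $K=2M^2$. There are three *roots* $s_0,s,t$, and nodes $v_i,w_i$ for $i=1,\dots,m$. The demands are

$$d_{v_i}=M,\qquad d_{w_i}=1,\qquad d_t=m+K,\qquad d_s=-(2m-K),$$

and $s_0$ supplies the rest. The arcs $(s_0,s)$, $(s_0,t)$, $(s_0,v_i)$, $(v_i,w_i)$ and $(w_i,t)$ are free. Arc $(s,v_i)$ costs $M+1$ and arc $(s,w_i)$ costs 1. The capacity is twice the total positive demand.

For $V_1=\{w_i\}$ and $V_2=\{v_i\}$, the type 2 inequality (3) implies

$$x_{sw_i}+(M+1)x_{sv_i}\ \ge\ M+1-y_{s_0v_i}\ =\ y_{sv_i}+y_{sw_i}-y_{w_it},$$

a path inequality in the sense of [14]. Summing over $i$ gives $z_F\ge(2m-K)-(m+K)=m/2$.

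Now let $y=K$ on $(s_0,s)$ and $(s_0,t)$, let $y=M$ on the arcs $(s_0,v_i)$, and let $y=1$ elsewhere. Let $x=1$ on free arcs, $x_{sv_i}=6/M^2$ and $x_{sw_i}=6/M$. This point lies in $P_1$ and costs at most $13m/M$. We show that it satisfies the constraints defining $z_C$. Let $\Pi$ have at most three parts.

*Case 1: for every $i$, either $v_i$ and $w_i$ share a part, or one of them shares a part with a root.* This includes all two-partitions. We show that $(x,y)\in T_\Pi$.

Group the arcs $(s,v_i)$ by the part of their head, and pool the groups of size at least $M^2/6$. Do the same for the arcs $(s,w_i)$ with threshold $M/6$. Fewer than $M^2/2$ arcs of the first kind and $M/2$ of the second remain. To each remaining arc assign a vector from the first applicable row below.

| | Arc $(s,v_i)$, level $M^2$ | Arc $(s,w_i)$, level $M$ |
|---|---|---|
| $v_i$ is with a root | $(s,v_i)$ | $(s,w_i)+(w_i,t)$ |
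| $w_i$ is with a root | $(s,v_i)+(v_i,w_i)+(w_i,t)$ | $(s,w_i)$ |
| $v_i$ is with $w_i$ | $(s,v_i)+(v_i,w_i)+(w_i,t)$ | $(s,w_i)-(s_0,v_i)$ |

Each vector moves one unit from the part of $s$ to the part of a root. Adding $0$, $(s_0,s)$ or $(s_0,s)-(s_0,t)$ makes it a $\Pi$-circulation. Concentrate these circulations; their reciprocal levels sum to less than 1.

Each arc with $y=1$ occurs in at most one circulation, and $(s_0,s)$ occurs in fewer than $K$, so $y'\ge0$. Negative entries occur only on $(s_0,t)$, where $y'\ge K$, and at level $M$ on $(s_0,v_i)$, where $y'\ge M$. All outcomes are thus nonnegative, and none exceeds $c$. Each arc $a$ is used with probability at most $x_a$, as required.

*Case 2: some $v_i$ and $w_i$ lie in two different parts that contain no root.* These parts have positive demands, so they are $V_1$ and $V_2$ in some order. Since $d_{12}\le c/2$, we have $\lambda<\lambda_2$. The type 1 inequality is then valid for $P_2$, and it holds by Case 1. Type 2 has $\rho_1=d_1$, $\rho_2=d_{12}$ and right-hand side $d_{12}$.

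A minimal cover must have $|S_{01}|=1$, $S_{02}=\emptyset$ and $|S_{12}|=1$. If one exists, there is an arc from $V_1$ to $V_2$. Its tail is some $v_j$, so $\rho_1\ge M$. Every arc $(s_0,v_\ell)$ or $(s,w_\ell)$ entering $V_1\cup V_2$ then contributes its whole flow to (3), and these flows sum to $d_{12}$. The negative terms vanish, because arcs with tail in $V_1\cup V_2$ have $x=y=1$. So (3) holds whenever a minimal cover exists.

Hence $z_C\le13m/M$. Finally, $z_C>0$ because all arcs leaving $s$ have positive cost. □

### 4.3 Consecutive closures

In the example of [8], many arcs of large capacity are each in series with a small bottleneck, which a single cut cannot account for. We add return arcs on $k-1$ different scales, so that $k+1$ parts are needed to detect the bottlenecks.

**Theorem 5.** *Let $k\ge2$ and let $m\ge2k$ be even. There is a network with $n=m+k+1$ nodes, nonnegative costs and constant capacity $(4m^3)^k$ such that*

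$$0<z_k\le2k+1\qquad\text{and}\qquad z_{k+1}=z^*=m/2 .$$

*For $k=2$ we also have $z_C=m/2$.*

*Proof.* Let $R=4m^3$, let $D_j=R^{k-j}$ for $0\le j\le k-1$, and let $c=D_0$. The nodes are $s$, $v_0,\dots,v_{k-1}$ and $w_1,\dots,w_m$. Node $s$ has supply $m/2$ and each $w_i$ has demand 1. The demands of $v_1,\dots,v_{k-1}$ are chosen so that

$$U_j=\{v_j,\dots,v_{k-1},w_1,\dots,w_m\}$$

has demand $D_j$ for $1\le j\le k-1$. Node $v_0$ supplies the rest. There are three kinds of arcs:

- free arcs $(v_0,s)$, $(v_{j-1},v_j)$ for $1\le j\le k-1$, and $(v_{k-1},w_i)$;
- *entry arcs* $e_i=(s,w_i)$, of cost 1;
- *return arcs* $(w_i,v_{k-1})$, and $(v_{j+1},v_j)$ for $1\le j\le k-2$. A return arc with head $v_j$ costs $mD_j$.

*The value of $z_{k+1}$.* Sending one unit on each of $m/2$ entry arcs and serving the remaining demand by free arcs shows that $z^*\le m/2$.

Fix $i$, and consider the $k+1$ parts $\{s,v_0\}$, $\{v_1\},\dots,\{v_{k-2}\}$, $U_{k-1}\setminus\{w_i\}$ and $\{w_i\}$. Let $C_i$ be the set of return arcs that join different parts. We claim that

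$$y_{e_i}\le x_{e_i}+\frac1m\sum_{a\in C_i}q_ax_a \tag{8}$$

is valid for this partition. If no arc of $C_i$ is open, then $w_i$ has no outflow, so $y_{e_i}\le x_{e_i}$. Otherwise let $j$ be least such that an open arc of $C_i$ has head $v_j$. The set $U_j$ is a union of parts and no open arc leaves it, so $y_{e_i}\le D_j$. This proves (8).

Summing over $i$ gives $qx\ge\sum_iy_{e_i}\ge m/2$ on $P_{k+1}$.

For $k=2$, take $V_1=\{w_i\}$ and $V_2=U_1\setminus\{w_i\}$. The arcs $e_i$ and $(w_i,v_1)$ form a minimal cover. Its type 2 inequality implies $y_{e_i}\le x_{e_i}+(D_1-1)x_{w_iv_1}$, and hence (8). So $z_C=m/2$.

*A cheap point of $P_k$.* When $i$ is fixed, write $v_k$ for $w_i$. Let $F_i(l,j)$ be the free path from $v_l$ to $v_j$. For $l\ge1$, let $B_i(l,j)$ be the opposite path of return arcs. Let $E_i=(v_0,s)+e_i$.

Let $y^0$ equal $D_j$ on $(v_{j-1},v_j)$ for $j\le k-1$, equal 1 on each $(v_{k-1},w_i)$, equal $-m/2$ on $(v_0,s)$, and vanish elsewhere. This vector satisfies (1). Put

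$$y=y^0+\sum_{i=1}^m\big(E_i+B_i(1,k)-F_i(0,1)\big).$$

Let $x=1$ on free arcs, $x=2k/m$ on entry arcs, and $x=2m/D_{j-1}$ on return arcs with head $v_j$. Then $(x,y)\in P_1$. There are at most $2m$ return arcs, each contributing $2m^2/R$ to the cost, so $qx\le2k+1$.

Let $\Pi$ have at most $k$ parts. Let $I$ be the set of indices $i$ such that the part of $w_i$ contains at least $m/(2k)$ of the nodes $w_1,\dots,w_m$. Then $|I|\ge m/2$. For $i\in I$ put $\zeta_i'=B_i(1,k)+F_i(1,k)$.

For $i\notin I$, two of the $k+1$ nodes $v_0,\dots,v_{k-1},v_k=w_i$ share a part. Call them $v_l$ and $v_j$, where $l=l_i<j=j_i$. Put

$$\zeta_i=E_i+B_i(j,k)-F_i(0,l),\qquad \zeta'_i=B_i(1,j)+F_i(1,j).$$

All these vectors are $\Pi$-circulations. Concentrate them, with level $D_{j_i-1}/2$ for $\zeta_i$ and level $D_0/2$ for $\zeta'_i$. The reciprocal levels sum to at most $4m/R<1$, and

$$y'=y^0+\sum_{i\in I}\big(E_i-F_i(0,k)\big)-\sum_{i\notin I}F_i(l_i,j_i).$$

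The entry of $y'$ on $(v_0,s)$ is $|I|-m/2\ge0$. On $(v_{k-1},w_i)$ it is 0 or 1. On $(v_{h-1},v_h)$, for $h\le k-1$, it is at least $D_h-m\ge D_h/2$. Negative entries of $\zeta_i$ occur only on these last arcs with $h\le l_i\le j_i-1$, where the level of $\zeta_i$ is at most $D_h/2$. So all outcomes are nonnegative, and they are at most $D_1+D_0/2\le c$.

For $i\in I$, arc $e_i$ carries one unit in every outcome. After pooling it is used with probability at most $2k/m$. For $i\notin I$ it is used with probability at most $2/R\le 2k/m$.

Finally, consider a return arc with head $v_h$. It has no flow in $y'$, and for each $i$ it occurs in at most one of $\zeta_i$ and $\zeta'_i$. It occurs in $\zeta_i$ only if $j_i\le h$, so every circulation containing it has level at least $D_{h-1}/2$. It is therefore used with probability at most $2m/D_{h-1}$.

Thus $(x,y)\in T_\Pi$, and $z_k\le2k+1$. As before, $z_k>0$ because all arcs leaving $s$ have positive cost. □

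By Theorem 5 and Proposition 4, for these values of $n$ the worst-case value of $z_{k+1}/z_k$ lies between $(n-k-1)/(4k+2)$ and $2n$.

## 5 Conclusion

For constant capacities and nonnegative costs, the inequalities of [2] can improve the flow cover bound by a factor of order $n$, the largest order possible for any valid inequalities. Deleting their cover condition can gain a further unbounded factor, and it makes separation for a given partition take linear time. After this change, all remaining three-partition inequalities together can gain at most a factor $4/3$, and this is tight. Larger gains require inequalities that are not implied by three-partitions, and four parts can already gain a factor of order $n$.

Two quantitative questions remain open. We place the worst-case value of $z_F/z_C$ only between $\Omega(\sqrt n)$ and $2n$, and our bounds on $z_{k+1}/z_k$ differ by a factor of order $k$ when $k$ grows with $n$.
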